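# Inexact power iteration in a random basis: sublinear-time ground states for Hubbard models and a class of few-body Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized and truncated power methods aim to solve a many-body eigenvalue problem without handling all $N$ entries of the wave function. We prove that this is possible for two classes of $k$-local Hamiltonians on $n$ qubits or orbitals, with no assumption on the spectral gap, the signs, the sparsity of the ground state or the initial overlap. The first class consists of spin Hamiltonians whose density of states has Gaussian tails of variance $O(n)$ and whose ground energy is at most $-\eta n$. The second consists of number-conserving fermionic Hamiltonians of norm $O(n^2)$ that dominate a given Hamiltonian of bounded strength per orbital, whose mean energy exceeds the ground energy by at least $\eta n$. It contains the Hubbard model on bounded-degree graphs at any fixed coupling and nontrivial filling, with or without a Coulomb tail. After a random local change of basis, each low-energy state concentrates on an explicit, exponentially small fraction of the configurations. Power iteration restricted to these configurations finds the ground energy to error $e^{-n^{1/3}}$, with high probability, in $N^{1-c}$ operations. The constant $c>0$ is small and depends on the parameters of the class.

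## 1. Introduction

The full configuration interaction (FCI) problem asks for the smallest eigenvalue $E_0$ of a many-body Hamiltonian $H$. For $n$ spin orbitals, the dimension $N$ is exponential in $n$, and exact power or Lanczos iteration takes at least $N$ operations. FCI quantum Monte Carlo (FCIQMC) [1, 2] and fast randomized iteration (FRI) [3] were designed to get below this cost. Experiments show that the saving depends strongly on the system [4, 5].

Lu and Wang [6] wrote these methods as one inexact power iteration,
$$v_{t+1}=F_m(A,v_t)\approx Av_t,\qquad A=I-\delta H,$$
where $m$ counts walkers or retained entries. Their sufficient value of $m$ contains the factor $(\|A\|_1/\|A\|_2)^{2T}$. The number of steps $T$ grows like the inverse gap, so this bound can far exceed $N$. For deterministic truncation there are dimension-independent bounds in terms of the compressibility of the ground state and the initial overlap [7, 8, 9, 10]. Neither quantity is controlled in general. For instance, a ground state may have $N$ entries of equal size.

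This work asks whether an inexact power iteration can be sublinear in $N$ when nothing is known about the ground state except that its energy is low. We show that it can in two settings, with all constants independent of $n$.

* **Spins (Theorem 3).** $H$ is $k$-local on $n$ qubits, $2^{-n}\operatorname{tr}e^{H^2/(Bn)}\le n$, and $E_0\le-\eta n$. The last two conditions concern only the spectrum, and the interaction graph is arbitrary.
* **Fermions (Theorem 4).** $H$ is $k$-local, conserves the particle numbers and has norm $O(n^2)$. It is bounded below by a given Hamiltonian of the same kind with bounded strength per orbital, whose mean energy is at least $E_0+\eta n$. Here $N$ is the dimension of the particle-number sector.

In both cases $E_0$ is computed to absolute error $e^{-n^{1/3}}$, with high probability, in $N^{1-c}$ operations. The same cost suffices to propagate a low-energy state in real time up to time $e^{n^{1/3}}$, given its retained coordinates.

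We use randomness to choose the basis rather than to sample entries. A random seed $b$ determines a basis in which $H$ is still sparse. It also determines an estimator of $H$ that is diagonal in that basis. We retain a set $S_b$ of basis vectors on or near which the estimator is low, and write $P_b$ for the orthogonal projection onto their span.

> **Algorithm 1: Inexact power iteration in a random basis**
>
> 1. Draw $b$ and list $S_b$. Draw a standard complex Gaussian vector $v_0$ in the range of $P_b$.
> 2. For $t=0,\dots,T-1$, set $v_{t+1}=P_b(I-\delta H)v_t$.
> 3. Return $v=v_T/\|v_T\|$, stored by its $|S_b|$ coordinates, and $\langle v,Hv\rangle$.

The closest earlier result is due to Hasegawa, Kamminga, Le Gall and Tamaki [11]. They obtain faster exponential-time algorithms for frustration-free Hamiltonians by restricting to the kernels of selected terms. A frustrated ground state need not satisfy any such exact constraint. For errors proportional to the total interaction strength, there are quantum algorithms faster than Grover search [12] and subexponential classical algorithms [13]. Such errors grow with $n$ and do not resolve the ground state. At high precision, the strong exponential time hypothesis excludes time $2^{(1-c)n}$ for general local Hamiltonians [14], so some condition beyond locality is to be expected. To our knowledge, no $N^{1-c}$ bound at inverse-polynomial precision was known for either class above.

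Several ingredients are borrowed. Our spin estimator is a variant of the classical shadow [15], and its distribution is bounded by the convexity argument of Lieb [16]. Sampling terms in proportion to their norms is used in [17]. The Chebyshev decay argument goes back to [18]. Tail bounds comparing local and global energies under bounded interaction strength appear in [19]. The new step is an operator inequality on the joint space of seeds and states, which turns a bound on the mean of the estimator into concentration of the wave function.

We count arithmetic operations. Sampling a scalar random variable and diagonalizing a matrix of bounded size have unit cost. Section 2 gives the general analysis, Section 3 constructs the two random bases, and Section 4 checks the hypotheses for model systems.

## 2. General convergence analysis

Let $X\subset\{0,1\}^n$ be a set of $N$ configurations, and let $H$ be Hermitian on $\mathbb C^X$, with standard basis $e_x$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\operatorname{dist}$ for the Hamming distance.

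The seed $b=(b_1,\dots,b_M)$ has independent coordinates. Each takes finitely many values, all with positive probability. To each $b$ we attach a unitary $W_b$ and a function $g_b:X\to\mathbb R$, and set
$$G_b=W_b\operatorname{diag}(g_b)W_b^*.$$

**Assumption 1.** There are numbers $K$ and $\Gamma$ with the following properties.

a) *Locality.* If $\operatorname{dist}(x,y)>K$, then $(W_b^*HW_b)_{xy}=0$ for all $b$, and $(W_b^*W_{b'})_{xy}=0$ whenever $\operatorname{dist}(b,b')=1$.

b) *Mean bound.* $\mathbb E\,G_b\preceq H$.

c) *Boundedness.* $|g_b(x)|\le\Gamma$ for all $b$ and $x$.

Condition b) plays the role of unbiasedness in [6]. It is one-sided, which will let us discard the long-range part of the Coulomb interaction. We do not require any single $G_b$ to be close to $H$.

Fix an energy $E$, a margin $\Delta>0$ and an integer $r\ge1$. Define
$$C_b=\{x\in X: g_b(x)\le E+2\Delta\},$$
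$$S_b=\{x\in X:\operatorname{dist}(x,C_{b'})\le Kr\text{ for some }b'\text{ with }\operatorname{dist}(b,b')\le r\}.$$
Let $P_b$ project onto the span of $\{W_be_x:x\in S_b\}$. Let $\Pi$ be the spectral projection of $H$ for $(-\infty,E]$.

Markov's inequality alone shows that a low-energy state has some weight on $C_b$ on average. Without a gap, that does not determine the energy accurately. The following theorem shows that $S_b$ carries almost all the weight.

**Theorem 1.** *Under Assumption 1, put*
$$\Lambda=2\Gamma+\frac{4\Gamma^2}{\Delta},\qquad \kappa=2+\frac{\|H-E\|+M\Lambda}{\Delta},\qquad \zeta=2e^{-2r/\sqrt\kappa}.$$
*Then every fixed vector $v$ in the range of $\Pi$ satisfies*
$$\mathbb E\,\|v-P_bv\|^2\le\zeta^2\|v\|^2.$$

Before the proof, we introduce a larger space. Let $\mathcal K$ consist of the $\mathbb C^X$-valued functions of the seed, with $\|f\|_{\mathcal K}^2=\mathbb E\|f(b)\|^2$. Matrices act on $\mathcal K$ pointwise, and $\mathbb E_j$ denotes averaging over $b_j$. Set
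$$\widetilde H=H+\Lambda\sum_{j=1}^M(I-\mathbb E_j),\qquad (\mathcal Gf)(b)=G_bf(b).$$

**Lemma 1.** $\widetilde H\succeq\mathcal G-\Delta$.

*Proof.* The $\mathbb E_j$ are commuting orthogonal projections with product $\mathbb E$. Hence $\sum_j(I-\mathbb E_j)\succeq I-\mathbb E$.

Put $\bar G=\mathbb E\,G_b$ and $D=\mathcal G-\bar G$, so that $\|D\|\le2\Gamma$. Write $f=f_0+f_1$ with $f_0=\mathbb Ef$. Since $f_0$ is constant, $\langle f_0,Df_0\rangle=0$. With all norms taken in $\mathcal K$,
$$\langle f,Df\rangle\le4\Gamma\|f_0\|\|f_1\|+2\Gamma\|f_1\|^2\le\Delta\|f_0\|^2+\Lambda\|f_1\|^2.$$
Thus $\mathcal G\preceq\bar G+\Delta+\Lambda(I-\mathbb E)\preceq\widetilde H+\Delta$, by Assumption 1b. ∎

*Proof of Theorem 1.* Let $\pi=\prod_j\pi_j$ be the law of the seed. The functions
$$e_{b,x}=\pi(b)^{-1/2}\,\mathbf 1_{\{b\}}\,W_be_x$$
form an orthonormal basis of $\mathcal K$. In this basis $\mathcal G$ is diagonal with entries $g_b(x)$.

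The entry of $\mathbb E_j$ between $(b,x)$ and $(b',y)$ vanishes unless $b$ and $b'$ agree outside coordinate $j$. In that case it equals $\sqrt{\pi_j(b_j)\pi_j(b_j')}\,(W_b^*W_{b'})_{xy}$. By Assumption 1a, each nonzero entry of $\widetilde H$ therefore changes at most one seed coordinate and at most $K$ bits.

Let $Q$ be the coordinate projection onto $Y=\{(b,x):x\notin C_b\}$, and let $\widetilde H_Y$ be the principal submatrix of $\widetilde H$ on $Y$. By Lemma 1 and the definition of $\kappa$,
$$\operatorname{spec}\widetilde H_Y\subset[E+\Delta,\;E+\kappa\Delta].\tag{1}$$

Let $R$ be the coordinate projection onto $\{(b,x):x\notin S_b\}$. Consider a path of at most $r$ nonzero entries of $\widetilde H$ that starts in this set. By the definition of $S_b$, it never leaves $Y$. Expanding matrix powers as sums over paths gives
$$R\,p(\widetilde H)=R\,p(\widetilde H_Y)\,Q\tag{2}$$
for every polynomial $p$ of degree at most $r$.

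With $\mathsf T_r$ the Chebyshev polynomial, take
$$p(s)=\mathsf T_r\!\left(\frac{\kappa+1-2(s-E)/\Delta}{\kappa-1}\right).$$
Then $|p|\le1$ on the interval in (1). For $s\le E$,
$$p(s)\ge\mathsf T_r\!\left(\frac{\kappa+1}{\kappa-1}\right)\ge\frac12\left(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\right)^r\ge\frac1\zeta.$$
Hence $v=p(H)w$ for some $w$ in the range of $\Pi$ with $\|w\|\le\zeta\|v\|$.

Regard $v$ and $w$ as constant functions of the seed. On constants $\widetilde H$ acts as $H$, so $v=p(\widetilde H)w$. By (1) and (2),
$$\mathbb E\|v-P_bv\|^2=\|Rv\|_{\mathcal K}^2=\|R\,p(\widetilde H_Y)Qw\|_{\mathcal K}^2\le\|w\|^2\le\zeta^2\|v\|^2.\qquad∎$$

In our applications $\sqrt\kappa$ is about $\sqrt n$. A radius $r$ between $\sqrt n$ and $n$ then makes the error small, while $S_b$ exceeds the largest $C_{b'}$ in size by only a subexponential factor.

**Assumption 2.** As $n\to\infty$, we have $K=O(1)$, $M\le n$ and $\Gamma=O(n)$, and each $b_j$ takes $n^{O(1)}$ values. A number $L=O(n^2)$ with $\max(1,\|H\|,|E|)\le L$ is given. Sampling $b$, testing membership in $X$ and computing a column of $W_b^*HW_b$ each take $n^{O(1)}$ operations.

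From now on we use the parameters
$$\Delta=\frac n{\log n},\quad r=\Bigl\lceil\frac n{\log^2n}\Bigr\rceil,\quad\varepsilon=e^{-n^{1/3}},\quad\delta=\frac1{2L},\quad T=\Bigl\lceil\frac{9Ln}\varepsilon\Bigr\rceil.$$
Let $m_b\ge1$ bound the cost of listing $C_{b'}$ for every $b'$ with $\operatorname{dist}(b,b')\le r$.

**Theorem 2.** *Under Assumptions 1 and 2, and for $n$ large, each of the following tasks takes $m_be^{o(n)}$ operations and succeeds with probability at least $1-\varepsilon$.*

*a) If $E_0\le E$, Algorithm 1 returns a unit vector $v$ with*
$$E_0\le\langle v,Hv\rangle\le E_0+\varepsilon.$$

*b) Fix a unit vector $\psi$ and a time $0\le t\le1/\varepsilon$. From the coordinates of $P_b\psi$, one computes a vector within $\varepsilon+2\|\psi-\Pi\psi\|$ of $e^{-itH}\psi$.*

If $H$ does have a gap $\gamma$ above its ground space, part a) also gives $\sin^2\theta\le\varepsilon/\gamma$ for the angle between $v$ and that space.

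*Proof.* We have $\kappa=O(n\log^2n)$, so $r/\sqrt\kappa=\Omega(\sqrt n/\log^3n)$. Thus $\zeta\le\varepsilon^5$ for large $n$.

There are $n^{O(r)}=e^{o(n)}$ seeds within distance $r$ of $b$, and $e^{o(n)}$ ways to flip at most $Kr$ bits. So $S_b$ can be listed and stored in a binary search tree in $m_be^{o(n)}$ operations. Let $H_b$ denote $P_bHP_b$ on the range of $P_b$. One product with $H_b$ costs $|S_b|n^{O(1)}$, and $T=e^{o(n)}$.

a) Let $u$ be a normalized ground state and $z=u-P_bu$. By Theorem 1 and Markov's inequality, $\|z\|^2\le2\varepsilon^9$ with probability at least $1-\varepsilon/2$. Since $(H-E_0)u=0$,
$$\langle P_bu,(H-E_0)P_bu\rangle=\langle z,(H-E_0)z\rangle\le2L\|z\|^2.$$
On this event, the smallest eigenvalue $\mu$ of $H_b$ lies in $[E_0,E_0+\varepsilon/3]$.

The rest is the usual random-start argument [20]. Let $\omega$ be the squared overlap of $v_0/\|v_0\|$ with a unit eigenvector for $\mu$. For $0<s<1$,
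$$\mathbb P(\omega\le s\mid b)=1-(1-s)^{|S_b|-1}\le2^ns.$$
So $\omega\ge\varepsilon2^{-n-1}$ with probability at least $1-\varepsilon/2$.

The eigenvalues of $I-\delta H_b$ lie in $[1/2,3/2]$. Relative to the lowest component, each component with energy above $\mu+\varepsilon/3$ shrinks by a factor of at most $1-\varepsilon/(9L)$ per step. Hence
$$\langle v,Hv\rangle\le\mu+\frac\varepsilon3+\frac{2L}{\omega}e^{-2n}\le E_0+\varepsilon.$$
The lower bound is the variational principle.

b) First let $\psi$ lie in the range of $\Pi$, with norm at most one. Put $\psi_s=e^{-isH}\psi$ and $y_s=P_b\psi_s-e^{-isH_b}P_b\psi$. Then $y_0=0$ and
$$i\dot y_s=H_by_s+P_bH(I-P_b)\psi_s.$$
Therefore
$$\|\psi_t-e^{-itH_b}P_b\psi\|\le\|(I-P_b)\psi_t\|+L\int_0^t\|(I-P_b)\psi_s\|\,ds.$$
Every $\psi_s$ lies in the range of $\Pi$. By Theorem 1, the right side has mean at most $(1+Lt)\zeta\le\varepsilon^2/2$. It is thus at most $\varepsilon/2$ with probability at least $1-\varepsilon$.

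For general $\psi$, apply this to $\Pi\psi$. The remaining component adds at most $2\|\psi-\Pi\psi\|$.

Finally, evaluate $e^{-itH_b}P_b\psi$ in $\lceil Lt\rceil$ equal steps, each by a Taylor polynomial of degree $n$. This takes $e^{o(n)}$ products with $H_b$ and adds error below $\varepsilon/2$. ∎

## 3. Algorithms

It remains to construct random bases for which the sets $C_b$ are exponentially smaller than $X$ and can be listed without scanning $X$.

### 3.1. Random Pauli bases for spin systems

#### 3.1.1. Algorithm description

Here $X=\{0,1\}^n$ and
$$H=\sum_{|\alpha|\le k}J_\alpha\sigma_\alpha.$$
The index $\alpha\in\{0,1,2,3\}^n$ labels the Pauli string $\sigma_\alpha=\bigotimes_i\sigma^{\alpha_i}$, with $\sigma^0=I$. Its support is $\{i:\alpha_i\ne0\}$, of size $|\alpha|$.

Draw $b_1,\dots,b_n$ uniformly from $\{0,1,2,3\}$. Let $W_b$ be the tensor product that uses the eigenbasis of $\sigma^{b_i}$ on qubit $i$ when $b_i\ne0$, and the standard basis otherwise. Write $\alpha\subset b$ if $\alpha_i=b_i$ on the support of $\alpha$. Define
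$$G_b=\sum_{\alpha\subset b}4^{|\alpha|}J_\alpha\sigma_\alpha,\qquad g_b(x)=\sum_{\alpha\subset b}4^{|\alpha|}J_\alpha\prod_{i:\alpha_i\ne0}(-1)^{x_i}.$$
The letter $0$ makes $g_b$ independent of about a quarter of the bits. This is what allows $C_b$ to be listed quickly.

#### 3.1.2. Convergence analysis

Assumption 1a holds with $K=k$. Since $\mathbb P(\alpha\subset b)=4^{-|\alpha|}$, we have $\mathbb E\,G_b=H$. The next lemma controls $g_b$ by the spectrum of $H$ alone.

**Lemma 2.** *For every $b$ we have $|g_b|\le8^k\|H\|$. For every even convex function $\phi$,*
$$\sum_{x}\phi\bigl(8^{-k}g_b(x)\bigr)\le\operatorname{tr}\phi(H).$$

*Proof.* Put $s_i=\sigma^{b_i}$ if $b_i\ne0$, and $s_i=0$ otherwise. Let
$$\rho_x(z)=\bigotimes_{i=1}^n\frac{I+z(-1)^{x_i}s_i}2,\qquad f_x(z)=\operatorname{tr}\bigl(H\rho_x(z)\bigr).$$
Then $f_x$ is a polynomial of degree at most $k$, and $g_b(x)=f_x(4)$. For $|z|\le1$, each $\rho_x(z)$ is a density matrix, and $\sum_x\rho_x(z)=I$.

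Lagrange interpolation at $z_l=\cos(l\pi/k)$, $0\le l\le k$, gives $f_x(4)=\sum_lw_lf_x(z_l)$. The weight $w_l$ has sign $(-1)^l=\mathsf T_k(z_l)$, so
$$\sum_l|w_l|=\mathsf T_k(4)\le8^k.$$
This proves the first claim. An even convex function is nondecreasing on $[0,\infty)$. Two applications of Jensen's inequality therefore give
$$\phi\bigl(8^{-k}g_b(x)\bigr)\le\sum_l\frac{|w_l|}{\mathsf T_k(4)}\phi\bigl(f_x(z_l)\bigr)\le\sum_l\frac{|w_l|}{\mathsf T_k(4)}\operatorname{tr}\bigl(\rho_x(z_l)\phi(H)\bigr).$$
Summing over $x$ proves the second claim. ∎

**Theorem 3.** *Fix $k\ge1$ and $B,\eta>0$. Let $H$ be $k$-local on $n$ qubits, with*
$$2^{-n}\operatorname{tr}\exp\Bigl(\frac{H^2}{Bn}\Bigr)\le n\tag{3}$$
*and $E_0\le E:=-\eta n$. For $n$ large, each task of Theorem 2 is accomplished with probability at least $1-2\varepsilon$ in*
$$2^n\exp\Bigl(-\frac{\eta^2}{64^kB}\,n+o(n)\Bigr)$$
*operations.*

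*Proof.* Condition (3) gives $\|H\|^2\le Bn\log(n2^n)$, so $\|H\|=O(n)$. By Lemma 2, Assumptions 1 and 2 hold. Apply Lemma 2 with $\phi(s)=e^{s^2/(Bn)}$ and use Markov's inequality. For every $b'$,
$$|C_{b'}|\le n2^n\exp\Bigl(-\frac{(\eta n-2\Delta)^2}{64^kBn}\Bigr).$$

By Hoeffding's inequality, $b$ has at most $4n/5$ nonzero letters except with probability $e^{-n/200}\le\varepsilon$. We abort in the exceptional case. Otherwise, for $\operatorname{dist}(b,b')\le r$, the function $g_{b'}$ depends on at most $4n/5+r$ bits. To list $C_{b'}$, test all values of those bits and extend each accepted value in all possible ways. Thus
$$m_b\le n^{O(1)}\bigl(2^{4n/5+r}+\max_{b'}|C_{b'}|\bigr).$$
The bound on $\|H\|$ gives $\eta^2/B\le\log2+o(1)$. So the first term is also within the stated cost, and Theorem 2 applies. ∎

The quadratic dependence on $\eta$ is optimal for a compression of this type. Suppose a random projection $P$ satisfies $\mathbb E\|v-Pv\|^2\le\frac12\|v\|^2$ on the range of $\Pi$. Summing over an orthonormal basis gives $\mathbb E\operatorname{rank}P\ge\frac12\operatorname{rank}\Pi$. For $H=\sum_i\sigma^3_i$, the rank of $\Pi$ is $2^ne^{-O(\eta^2)n}$.

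### 3.2. Random term bases for fermions

#### 3.2.1. Algorithm description

Now $X$ consists of the occupation patterns of $n$ spin orbitals with prescribed numbers of spin-up and spin-down electrons. Let $\tau=N^{-1}\operatorname{tr}$ be the normalized trace on this sector.

A *$k$-term* is a Hermitian polynomial in the creation and annihilation operators of at most $k$ orbitals that conserves both particle numbers. Its norm is taken in Fock space. We assume that $H$ is a sum of $k$-terms, and that we are given a lower bound on the sector,
$$H\succeq\bar E+\sum_ah_a,\qquad\tau(h_a)=0,\qquad\sum_{a:\,p\in\Sigma_a}\|h_a\|\le B\ \text{ for every orbital }p.\tag{4}$$
Here $h_a$ is a nonzero $k$-term on a nonempty set $\Sigma_a$ of orbitals. After merging terms with equal supports, both sums have $O(n^k)$ terms. We subtract $\bar E$ from $H$ in the construction.

Take $M=\lceil n/(2k)\rceil$. Each $b_j$ equals $a$ with probability $\|h_a\|/(Bn)$ and is blank otherwise. These probabilities sum to at most one by (4). Call $j$ *active* if $b_j$ is not blank and $\Sigma_{b_j}$ is disjoint from the sets selected by all other coordinates.

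Let $\omega_a$ be the probability that one coordinate selects a set meeting $\Sigma_a$. By (4), $\omega_a\le k/n$. Given $b_j=a$, coordinate $j$ is therefore active with probability
$$q_a=(1-\omega_a)^{M-1}\ge\tfrac12.$$

The operators on $\Sigma_a$ form a full matrix algebra, and $h_a$ commutes with the two local particle numbers. So there is a unitary $w_a$ on $\Sigma_a$, conserving both numbers, such that $w_a^*h_aw_a$ is diagonal in the occupation basis. Number-conserving operators on disjoint sets commute. We may therefore define
$$W_b=\prod_{j\text{ active}}w_{b_j},\qquad G_b=\sum_{j\text{ active}}\frac{Bn}{Mq_{b_j}}\,\frac{h_{b_j}}{\|h_{b_j}\|}.$$
Both operators preserve the sector, and $W_b^*G_bW_b$ is diagonal. Its diagonal $g_b$ is a sum of functions of disjoint blocks of at most $k$ bits. Each of these functions is bounded by $4kB$ in absolute value.

#### 3.2.2. Convergence analysis

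**Lemma 3.** *This construction satisfies Assumption 1 with $K=2k(k+1)$ and $\Gamma=4kBM$. For every $b$ and every $s>0$,*
$$\#\{x\in X:g_b(x)\le-s\}\le N\exp\Bigl(-\frac{s^2}{128k^2B^2n}\Bigr).$$

*Proof.* The weights were chosen so that $\mathbb E\,G_b=\sum_ah_a\preceq H$. The value of $\Gamma$ follows from the bound on each block.

A term of $H$ meets at most $k$ active sets, so its conjugate by $W_b$ acts on at most $k^2$ orbitals. Next, let $b$ and $b'$ differ only at $j$. Any other coordinate that is active for $b$ but not for $b'$ has a set meeting $\Sigma_{b_j'}$. Active sets are disjoint, so there are at most $k$ such coordinates. The same holds with $b$ and $b'$ exchanged. After common factors cancel, $W_b^*W_{b'}$ has at most $2(k+1)$ factors. This proves locality.

Now let $x$ be uniform on $X$. The mean of $g_b(x)$ is $\tau(G_b)=0$. Reveal the bits one at a time, and suppose both values of the next bit are possible. Take a uniform completion in which that bit is $1$, and move its electron to a uniformly chosen empty later orbital of the same spin. The result is a uniform completion in which the bit is $0$.

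This move affects at most two blocks, so it changes $g_b$ by at most $16kB$. Each increment of the Doob martingale thus lies, conditionally on the past, in an interval of length $16kB$. The Azuma–Hoeffding inequality [21] bounds the lower tail by $\exp(-2s^2/(n(16kB)^2))$. ∎

**Theorem 4.** *Fix $k\ge1$ and $B,B',\eta>0$. Let $H$ be a sum of $k$-terms on a sector of dimension $N$, with $\|H\|\le B'n^2$. Suppose a lower bound (4) is given and $E_0\le E:=\bar E-\eta n$. For $n$ large, each task of Theorem 2 is accomplished with probability at least $1-\varepsilon$ in*
$$N\exp\Bigl(-\frac{\eta^2}{128k^2B^2}\,n+o(n)\Bigr)$$
*operations. Since $N\le2^n$, this is at most $N^{1-c}$ for some $c=c(k,B,\eta)>0$.*

*Proof.* We have $E_0\le\bar E\le\tau(H)$, so subtracting $\bar E$ preserves the bound $\|H\|=O(n^2)$. Assumptions 1 and 2 then hold. Lemma 3 with $s=\eta n-2\Delta$ bounds every $|C_{b'}|$ by the stated quantity.

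To list $C_{b'}$, treat each orbital outside the active sets as a block on which the energy is zero, and order all the blocks. For each final segment of blocks and each pair of particle numbers, compute the least attainable energy by dynamic programming. This takes $n^{O(1)}$ operations. A depth-first search can then discard every partial configuration that has no completion in $C_{b'}$. It lists $C_{b'}$ in $(1+|C_{b'}|)n^{O(1)}$ operations, and Theorem 2 applies. ∎

## 4. Model systems

We now verify the hypotheses for three kinds of Hamiltonians. We call a family *solvable in sublinear time* if there is $c>0$ such that, for large $n$, Algorithm 1 finds $E_0$ to error $\varepsilon=e^{-n^{1/3}}$ with probability at least $1-2\varepsilon$ in $N^{1-c}$ operations.

### 4.1. Hubbard model

Take $\ell$ sites $R_i\in\mathbb R^3$ at mutual distance at least one. Take any simple graph on them with all degrees between $1$ and $d$. With $\nu\ell$ electrons of each spin, $n=2\ell$ and $N=\binom{\ell}{\nu\ell}^2$. Put $Q_i=n_{i\uparrow}+n_{i\downarrow}-2\nu$ and
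$$H=-\sum_{\langle i,j\rangle,\sigma}\bigl(c_{i\sigma}^\dagger c_{j\sigma}+c_{j\sigma}^\dagger c_{i\sigma}\bigr)+U\sum_in_{i\uparrow}n_{i\downarrow}+\frac V2\sum_{i\ne j}\frac{Q_iQ_j}{|R_i-R_j|}.$$
The case $V=0$ is the Hubbard model.

**Corollary 1.** *Fix $d$, $U\in\mathbb R$, $V\ge0$ and $\nu_0>0$. These Hamiltonians, with $\nu_0\le\nu\le1-\nu_0$, are solvable in sublinear time.*

*Proof.* Clearly $\|H\|=O(n^2)$. We first bound $E_0$ from above.

A maximal matching $\mathcal M$ has at least $\ell/(2d)$ edges. For $e=\{i,j\}\in\mathcal M$, put $t_e=c_{i\uparrow}^\dagger c_{j\uparrow}+c_{j\uparrow}^\dagger c_{i\uparrow}$. These operators commute and have norm at most one, so
$$\rho=N^{-1}\prod_{e\in\mathcal M}(I+t_e)\succeq0.$$
A nonempty product of distinct $t_e$ has zero diagonal. Thus $\rho$ is a density matrix with uniform diagonal, and it gives the interaction the same mean as $\tau$ does.

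A hopping term contributes to $\operatorname{tr}(\rho H)$ only when it is paired with the identical factor $t_e$. Also $\tau(t_e^2)\ge2\nu(1-\nu)$, since this is the probability that exactly one of the two orbitals is occupied. With $\gamma=\nu_0(1-\nu_0)/d$, we obtain
$$E_0\le\tau(H)-\sum_{e\in\mathcal M}\tau(t_e^2)\le\tau(H)-\gamma\ell.\tag{5}$$

For the lower bound (4), we use the standard Yukawa splitting, as in [22]. Let $H_\lambda$ be $H$ with $1/|R|$ replaced by $e^{-\lambda|R|}/|R|$. The difference kernel $(1-e^{-\lambda|R|})/|R|$ equals $\lambda$ at the origin. Its Fourier transform is
$$4\pi\bigl(|p|^{-2}-(|p|^2+\lambda^2)^{-1}\bigr)\ge0.$$
The $Q_i$ commute and satisfy $Q_i^2\preceq4$, so $H\succeq H_\lambda-2\lambda V\ell$.

The Yukawa kernel is uniformly summable over the sites. Centering the terms of $H_\lambda$ therefore gives (4), with $k=2$, $B=B(d,U,V,\lambda)$ and $\bar E=\tau(H_\lambda)-2\lambda V\ell$.

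Under $\tau$, the $Q_i$ are exchangeable and sum to zero. Hence $\tau(Q_iQ_j)\le0$ for $i\ne j$, and so $\tau(H)\le\tau(H_\lambda)$. Choose $\lambda=\gamma/(4V+1)$. Then (5) gives $E_0\le\bar E-\gamma n/4$, and Theorem 4 applies. ∎

### 4.2. Molecules

Consider a neutral molecule with $N_e$ electrons and nuclear charges in $[1,Z]$. Let $H$ be its nonrelativistic Coulomb Hamiltonian, including nuclear repulsion, projected onto the determinants of $n/2$ spatial orbitals with fixed spin populations. We take the orbitals to diagonalize the kinetic energy within their span, which does not change the FCI space. Let $t_p$ be their kinetic energies and $\bar t$ the mean of the $t_p$.

**Corollary 2.** *There is $t_Z$, depending only on $Z$, with the following property. For fixed $t_{\max}$ and $\nu_0>0$, the molecular Hamiltonians with*
$$\bar t\ge t_Z,\qquad\max_pt_p\le t_{\max},\qquad N_e\ge\nu_0n,\qquad E_0\le0$$
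*are solvable in sublinear time.*

*Proof.* Stability of matter [23, Chapter 7] bounds the continuum Hamiltonian below by $-C_Z$ times the number of electrons and nuclei, uniformly in the nuclear positions. By scaling, the same holds with half the kinetic energy and twice the constant. Restricting to the FCI space gives
$$H\succeq\frac12\sum_{p,\sigma}t_pn_{p\sigma}-c_ZN_e.$$
After centering, this is (4) with $B=t_{\max}/2$ and $\bar E=N_e(\bar t/2-c_Z)$. With $t_Z=2c_Z+2$, we get $E_0\le0\le\bar E-\nu_0n$.

On the FCI space, each electron has kinetic energy at most $t_{\max}$. By Hardy's inequality, each of the $O(n^2)$ Coulomb terms involving an electron has norm $O(1)$ there. The nuclear repulsion is nonnegative, and $E_0\le0$ forces it to be $O(n^2)$ as well. Theorem 4 applies with $k=4$. ∎

The threshold $t_Z$ is large. We do not claim that small basis sets such as those tested in [6] meet it.

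### 4.3. Frustrated spin systems

**Corollary 3.** *The following families are solvable in sublinear time.*

*a) For fixed $k$, $d$ and $\eta_0>0$: traceless $k$-local Hamiltonians in which each qubit belongs to at most $d$ Pauli terms, $|J_\alpha|\le1$, and $\sum_\alpha|J_\alpha|\ge\eta_0n$.*

*b) The Heisenberg spin glass $H=n^{-1/2}\sum_{i<j}J_{ij}\,\vec\sigma_i\cdot\vec\sigma_j$ with independent standard Gaussian $J_{ij}$, outside a set of couplings of probability $o(1)$.*

*Proof.* Here $\tau=2^{-n}\operatorname{tr}$. Suppose that $\tau(e^{\beta H})\le e^{\beta^2g^2n/2}$ for all real $\beta$. Averaging over a centered Gaussian $\beta$ of variance $1/(2g^2n)$ gives
$$\tau\bigl(e^{H^2/(4g^2n)}\bigr)\le\sqrt2.\tag{6}$$

a) Bounds of the following kind are known [24, 25], and we include short proofs. Let $D_i$ collect the terms whose last qubit is $i$. Then $\|D_i\|\le d$, and the partial trace of $D_i$ over qubit $i$ vanishes. By convexity,
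$$e^{\beta D_i}\preceq\cosh(\beta d)+D_i\sinh(\beta d)/d.$$
Apply the Golden–Thompson inequality to remove $D_n,D_{n-1},\dots$ in turn. This gives $\tau(e^{\beta H})\le\cosh^n(\beta d)\le e^{\beta^2d^2n/2}$. So (6) yields (3) with $B=4d^2$.

Next, select a family $F$ of terms greedily, in decreasing order of $|J_\alpha|$, so that no term of $H$ meets two members of $F$. Each choice excludes at most $(kd)^2$ terms. The density matrix $2^{-n}\prod_{\alpha\in F}(I-\operatorname{sgn}(J_\alpha)\sigma_\alpha)$ has energy
$$-\sum_{\alpha\in F}|J_\alpha|\le-\frac{\eta_0n}{(kd)^2}.$$
Theorem 3 applies.

b) We have $\|\vec\sigma_i\cdot\vec\sigma_j\|=3$. Applying Golden–Thompson and averaging one coupling at a time gives $\mathbb E_J\tau(e^{\beta H})\le e^{9\beta^2n/4}$. So (6) holds in expectation with $g^2=9/2$. By Markov's inequality, (3) holds with $B=18$ except with probability $\sqrt2/n$.

Now choose $\sigma^3$-eigenvalues $s_1,s_2,\dots$ successively, each to minimize its interaction with the earlier ones. The resulting basis state has energy
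$$-n^{-1/2}\sum_j\Bigl|\sum_{i<j}J_{ij}s_i\Bigr|.$$
The inner sums are independent centered Gaussians of variance $j-1$. Hence this energy divided by $n$ tends in probability to $-\frac23\sqrt{2/\pi}<-\frac12$. Theorem 3 applies with $\eta=1/2$. ∎

In case b) the sum of the absolute couplings is of order $n^{3/2}$. It is therefore essential that Theorem 3 involves no $1$-norm.

In summary, for the classes above, low energy alone makes a state compressible in a random local basis, and the retained configurations can be listed in advance. The exponents we prove are small and the bounds are asymptotic. They concern Algorithm 1, not FCIQMC or FRI in a fixed basis. It remains open whether a purely spectral condition like (3) suffices for fermions, which would cover dense models such as the Sachdev–Ye–Kitaev Hamiltonian.
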